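\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\wb}{\mathbf{w}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\qb}{\mathbf{q}}
\newcommand{\Ab}{\mathbf{A}}
\newcommand{\Ib}{\mathbf{I}}
\newcommand{\WB}{\mathbf{W}_{\mathbf{B}}}
\newcommand{\WC}{\mathbf{W}_{\mathbf{C}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Ac}{\mathcal{A}}
\DeclareMathOperator{\softplus}{softplus}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{\LARGE \bf
A Short Proof of Generalization for Selective State-Space Models in Filtering Tasks
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
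\pagestyle{empty}

\begin{abstract}
Selective State-Space Models (SSMs) can be trained on trajectories of many dynamical systems and then used to predict the output of a new one. Tang, Ildiz, Kurt, Oymak, and Ozay recently stated a robustness theorem and an excess risk bound for this task. In this paper, we base both on one product-rule estimate: a stable SSM is locally Lipschitz with respect to the largest backward average of its input norms. The robustness theorem follows in a few lines, with sharper decay. The risk bound follows from the Hardy--Littlewood maximal inequality and Gaussian concentration. Its original statement needs a correction. With $M$ systems and horizon $T$, the rate $1/\sqrt{MT}$ holds for the expected risk on the training systems, but for a new system a term of order $1/\sqrt{M}$ must be added. A scalar example shows that this term is unavoidable.
\end{abstract}

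%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{INTRODUCTION}

Classical output predictors such as the Kalman filter \cite{Kalman} need a model of the system. When none is available, a sequence model can be trained on related systems and left to infer the dynamics from past outputs. For transformers, risk bounds in this setting were developed in \cite{Li,Du}. Their proofs bound the effect of changing one noise sample and then apply the Azuma--Hoeffding inequality to a Doob martingale.

Tang \textit{et al.}\ \cite{Tang} carried this method over to the selective SSM of \cite{Mamba}. They establish robustness through a nested expansion of the prediction, with polynomial envelopes for its factors and a case analysis of two convolution sums. For their main result, the excess risk bound, they then invoke the martingale argument of \cite{Du}, conditioned on bounded noise. We know of no other proof.

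The difficulty is that a large input can make the step size of an SSM nearly zero, and the model then stops forgetting. In \cite{Tang}, as in \cite{Hon}, bounded inputs are used to bound every step size from below. Horbatko \cite{Sessa} derives forgetting from a hypothesis on the accumulated step size. Humphries and Midgley \cite{HM} avoid a lower bound on the step size in a sup-norm perturbation estimate for bounded signals.

In this paper, we use the convexity of the step size as a function of the input. Because of it, forgetting needs only bounded \emph{averages} of the input norms, and such averages are controlled by the maximal inequality of \cite{HL}. We obtain a deterministic Lipschitz-type bound on the total loss, valid for all inputs, to which Gaussian concentration applies directly. The robustness theorem, the martingale, and the conditioned noise law are no longer needed for the risk bound.

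Section~\ref{sec:theory} proves \cite[Thm.~1]{Tang} in a stronger form and \cite[Thm.~2]{Tang} in a corrected form. The latter cannot be proved as printed: it omits the error from sampling the systems, and its covering estimate is false. Section~\ref{sec:example} demonstrates both points.

\emph{Specific Notation:} We write $\|\cdot\|$ for the Euclidean or operator norm, and $\softplus(x)\triangleq\log(1+e^x)$. The largest backward average of a non-negative sequence $u$ is
\[
u^*_t\triangleq\max_{0\le i\le t}\frac{u_i+\dots+u_t}{t-i+1},
\]
and $\|\yb\|_t^*$ is this quantity for $u_j=\|\yb_j\|$. The letter $C$ denotes positive constants that may change between occurrences. They depend only on the \emph{problem data} $n$, $m$, $\sigma_\wb$, $\sigma_\vb$, $L_g$, $C_\rho$, $\rho$, $R$, $a$, $L_\ell$, $B$ introduced below, and never on $t$, $M$, $T$, $\delta$, or $\varepsilon$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
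\section{PRELIMINARIES AND PROBLEM SETUP}

\subsection{The SSM Architecture}

We use the model of \cite{Tang}. An SSM is a parameter vector $\theta=(\Ab,\WB,\WC,p,\qb)\in\mathbb{R}^{n_\Theta}$, with $\Ab\in\mathbb{R}^{ml\times ml}$ diagonal, $\WB,\WC\in\mathbb{R}^{l\times m}$, $p\in\mathbb{R}$, and $\qb\in\mathbb{R}^m$. From inputs $\yb_0,\dots,\yb_t\in\mathbb{R}^m$ it predicts
\begin{equation}\label{eq:ssm}
\hat\yb_{t+1}=\sum_{i=0}^{t}(\Ib\otimes\yb_t^\intercal\WC^\intercal)\,e^{S_i\Ab}\,\Delta_i\,(\Ib\otimes\WB\yb_i)\,\yb_i,
\end{equation}
where $\Delta_j\triangleq\softplus(p+\qb^\intercal\yb_j)$ and $S_i\triangleq\sum_{j=i+1}^t\Delta_j$. The SSM is \emph{stable} if $\Ab$ has negative diagonal entries. Its forgetting rate at input level $r\ge0$ is then
\[
\alpha_\theta(r)\triangleq\|e^{\Ab}\|^{\softplus(p-\|\qb\|r)}\in(0,1).
\]

The class $\Ac$ of trainable SSMs is any subset of the convex set $\mathcal{K}\triangleq\{\theta:\|\theta\|\le R,\ \Ab\preceq-a\Ib\}$, where $R,a>0$. Every stable SSM lies in such a set. A bounded class of stable SSMs does so exactly when its forgetting rates at a fixed level are bounded away from $1$. This is how we read the hypothesis in \cite{Tang} that robustness holds throughout the class.

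On $\mathcal{K}$ we have $\alpha_\theta(r)\le(1+e^{-R(1+r)})^{-a}$. Since $1-(1+z)^{-a}$ is concave on $[0,1]$, this gives
\begin{equation}\label{eq:gap}
1-\alpha_\theta(r)\ge(1-2^{-a})\,e^{-R(1+r)}.
\end{equation}

\subsection{Filtering Problem}

A system $\Sc$ drawn from a distribution $\mathcal{D}_{\mathrm{sys}}$ evolves as
\[
\xb_{t+1}=f_\Sc(\xb_t)+\wb_{t+1},\qquad \yb_t=g_\Sc(\xb_t)+\vb_t.
\]
The noises $\wb_t\sim\mathcal{N}(0,\sigma_\wb^2\Ib_n)$ and $\vb_t\sim\mathcal{N}(0,\sigma_\vb^2\Ib_m)$ are independent of one another and of $\Sc$. The following hold for every system. The third is the equal-noise case of \cite[Assumption~3]{Tang}, which is all we need.

\begin{assumption}\label{as:zero}
$\xb_0=\mathbf{0}$, $f_\Sc(\mathbf{0})=\mathbf{0}$, and $g_\Sc(\mathbf{0})=\mathbf{0}$.
\end{assumption}
\begin{assumption}\label{as:lip}
The map $g_\Sc$ is $L_g$-Lipschitz.
\end{assumption}
\begin{assumption}\label{as:stab}
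There are $C_\rho\ge1$ and $\rho\in[0,1)$ such that state trajectories started at any $\xb,\xb'$ and driven by the same noise are within $C_\rho\rho^t\|\xb-\xb'\|$ after $t\ge0$ steps.
\end{assumption}

Changing one noise sample at a time shows that the outputs under any two noise sequences satisfy
\begin{equation}\label{eq:sys}
\|\yb_t-\yb'_t\|\le L_gC_\rho\sum_{i=1}^t\rho^{t-i}\|\wb_i-\wb'_i\|+\|\vb_t-\vb'_t\|.
\end{equation}
Zero noise gives zero output, so \eqref{eq:sys} also bounds $\|\yb_t\|$.

The loss $\ell$ is $L_\ell$-Lipschitz in each argument, and the average loss of $\theta$ on a trajectory is
\[
X(\theta)\triangleq\frac1T\sum_{t=1}^T\ell(\yb_t,\hat\yb_t).
\]
Training draws independent systems $\Sc_1,\dots,\Sc_M$ and one trajectory from each, with average losses $X_1,\dots,X_M$. It returns a minimizer $\hat\theta\in\Ac$ of $\hat\Lc\triangleq\frac1M\sum_kX_k$. As in \cite{Tang}, minimizers are assumed to exist.

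%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{THEORETICAL ANALYSIS}
\label{sec:theory}

We first prove one estimate on the architecture and read off robustness from it. We then use the same estimate for the risk bound and the covering number.

\subsection{SSM Robustness}

\begin{lemma}\label{lem:main}
Let $\theta,\theta'\in\mathcal{K}$ act on input sequences $\yb,\yb'$ with $\|\yb\|_t^*,\|\yb'\|_t^*\le r$. Put
\begin{align*}
d_j&\triangleq\|\yb_j-\yb'_j\|+\|\theta-\theta'\|,\\
U_i&\triangleq1+\max_{i\le j\le t}\max\{\|\yb_j\|,\|\yb'_j\|\},
\end{align*}
and let $\alpha$ be the maximum of $\alpha_\vartheta(r)$ over $\vartheta$ in the segment $[\theta,\theta']$. Then
\begin{align}
\|\hat\yb_{t+1}-\hat\yb'_{t+1}\|&\le C\sum_{i=0}^tU_i^5\,\alpha^{t-i}(d_i+\dots+d_t)\label{eq:fine}\\
&\le Ce^{Cr}d_t^*.\label{eq:coarse}
\end{align}
\end{lemma}

\begin{proof}
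Move linearly from $(\theta,\yb)$ to $(\theta',\yb')$ in unit time. The bounds $r$ and $U_i$ persist along the way. Softplus is convex and increasing, so Jensen's inequality gives
\[
S_i\ge(t-i)\softplus(p-\|\qb\|r),
\]
and hence $\|e^{S_i\Ab}\|=\|e^{\Ab}\|^{S_i}\le\alpha^{t-i}$.

For $i\le j\le t$, each of $\yb_j$, $\WB\yb_j$, $\WC\yb_j$, $\Delta_j$, and $\Delta_j\Ab$ has norm at most $CU_i$ and derivative of norm at most $CU_id_j$. As $\Ab$ is diagonal, the derivative of $e^{S_i\Ab}$ therefore has norm at most $CU_i\alpha^{t-i}\sum_{j=i+1}^td_j$. The product rule, applied to the five factors of each term in \eqref{eq:ssm}, gives \eqref{eq:fine}.

With $k=t-i+1$, we have $U_i\le k(1+r)$ and $d_i+\dots+d_t\le kd_t^*$. Since $\sum_{k\ge1}k^6\alpha^{k-1}\le6!\,(1-\alpha)^{-7}$, \eqref{eq:coarse} follows from \eqref{eq:gap}.
\end{proof}

\begin{theorem}[Robustness]\label{th:one}
Fix a stable SSM $\theta$ and $\bar w,\bar v\ge0$. Set $\bar y\triangleq L_gC_\rho\bar w/(1-\rho)+\bar v$, $\tilde y\triangleq L_gC_\rho\bar w+\bar v$, $\alpha\triangleq\alpha_\theta(\bar y)$, and $\gamma\triangleq\max\{\alpha,\rho\}$. There is a constant $K_{\mathrm{SSM}}$ such that, for all $\tau<t$,
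\begin{equation}\label{eq:robust}
|\ell(\yb_t,\hat\yb_t)-\ell(\yb'_t,\hat\yb'_t)|\le2L_\ell K_{\mathrm{SSM}}(t-\tau)\gamma^{t-\tau}\tilde y
\end{equation}
whenever the two noise sequences differ only at time $\tau$ and both obey $\|\wb_i\|\le\bar w$, $\|\vb_i\|\le\bar v$ for $i<t$.
\end{theorem}

\begin{proof}
By \eqref{eq:sys}, both outputs have norm at most $\bar y$ before time $t$. Also $d_j=0$ for $j<\tau$, and $d_j\le2\tilde y\rho^{j-\tau}$ for $j\ge\tau$. Exchanging the sums in \eqref{eq:fine} gives
\[
\|\hat\yb_t-\hat\yb'_t\|\le K'\sum_{j=\tau}^{t-1}\alpha^{t-1-j}d_j\le2K'\tilde y\,(t-\tau)\gamma^{t-\tau-1},
\]
with $K'=C(1+\bar y)^5/(1-\alpha)$. Adding $d_t$ and multiplying by $L_\ell$ proves \eqref{eq:robust} with $K_{\mathrm{SSM}}=1+K'/\gamma$.
\end{proof}

Averaging \eqref{eq:robust} over $(\wb_t,\vb_t)$ gives \cite[Thm.~1]{Tang}, with $t-\tau$ in place of $(t-\tau)^5$.

\subsection{Filtering Performance Guarantee}

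From now on $0\le\ell\le B$. Let $\Lc_\Sc(\theta)\triangleq\E[X(\theta)\mid\Sc]$ be the risk on the system $\Sc$, and $\Lc\triangleq\E\Lc_\Sc$ the risk on a new system. The excess risk is $\mathcal{R}(\hat\theta)\triangleq\Lc(\hat\theta)-\Lc(\theta^\star)$, where $\theta^\star$ minimizes $\Lc$ over $\Ac$.

Fix $\varepsilon>0$ and $\delta\in(0,1)$, and put $s\triangleq\sqrt{\log(4MT/\delta)}$. The bound stated in \cite[Thm.~2]{Tang}, for an unspecified constant $c$ and with probability $1-\delta$, is
\begin{equation}\label{eq:source}
\mathcal{R}(\hat\theta)\le12B\delta+4L_\ell\varepsilon+\bar B\sqrt{\frac{\log(4\mathcal{E}/\delta)}{cMT}},
\end{equation}
where\footnote{The denominator is printed as $\log\rho$, which is negative. We take the sign to be a misprint.}
\[
\bar B=2B+7K_{\mathrm{SSM}}L_\ell(L_gC_\rho\sigma_\wb+\sigma_\vb)\,s\,\frac{T^4\rho^T}{|\log\rho|}.
\]
Here $\mathcal{E}$ is the covering number of $\Ac$ at radius $\varepsilon'=\varepsilon/((\sigma_\wb+\sigma_\vb)s)$ for the distance
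\[
\mu(\theta,\theta')\triangleq\sup\frac{\|\hat\yb_t-\hat\yb'_t\|}{\max_{i<t}\|\wb_i\|+\max_{i<t}\|\vb_i\|},
\]
the supremum being over $t\le T$ and all trajectories. Our statement uses the following two quantities.

\textit{Definition 1 (Covering Number)}: A trajectory is \emph{typical} if $\|\wb_i\|\le\bar w\triangleq2\sigma_\wb s$ and $\|\vb_i\|\le\bar v\triangleq2\sigma_\vb s$ for all $i<T$. Two SSMs are \emph{close} if their predictions up to time $T$ differ by at most $2\varepsilon$ on every typical trajectory. Let $N$ be the least size of a set $\bar\Ac\subseteq\Ac$ such that each SSM in $\Ac$ is close to one in $\bar\Ac$. Since $\varepsilon'(\bar w+\bar v)=2\varepsilon$, we have $N\le\mathcal{E}$.

\textit{Definition 2 (Spread)}: The spread of the risk across systems is $\omega\triangleq\sup_{\theta\in\Ac}\sup_{\Sc,\Sc'}|\Lc_\Sc(\theta)-\Lc_{\Sc'}(\theta)|\le B$.

\begin{theorem}[Excess Risk]\label{th:two}
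There is $c>0$, depending only on the problem data, such that for all $M,T,\varepsilon,\delta$, with probability at least $1-\delta$,
\begin{multline}\label{eq:main}
\mathcal{R}(\hat\theta)\le B\delta+4L_\ell\varepsilon+2B\sqrt{\frac{\log(4N/\delta)}{cMT}}\\
+\omega\sqrt{\frac{2\log(4N/\delta)}{M}}.
\end{multline}
If $\Lc$ is replaced by the risk $\frac1M\sum_k\Lc_{\Sc_k}$ on the training systems, the last term can be dropped. Furthermore,
\begin{equation}\label{eq:cover}
\log N\le n_\Theta\log(1+e^{Cs}/\varepsilon).
\end{equation}
\end{theorem}

The first line of \eqref{eq:main} is at most the right side of \eqref{eq:source}. Thus \eqref{eq:source} holds, with $c$ independent of $M,T,\varepsilon,\delta$, when $\omega=O(T^{-1/2})$ and also for the risk on the training systems. It holds for every $\mathcal{D}_{\mathrm{sys}}$ if $c$ may depend on $T$. For general $\mathcal{D}_{\mathrm{sys}}$ and $c$ independent of $T$, it is false (Section~\ref{sec:example}). For $MT\ge2$, the choice $\varepsilon=\delta=1/(MT)$ gives
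\[
\mathcal{R}(\hat\theta)\le C\Big(\omega+\frac1{\sqrt T}\Big)\sqrt{\frac{n_\Theta\log(MT)}{M}}.
\]

The proof uses two classical inequalities.

(H) \emph{Maximal inequality} \cite{HL}. Every finite non-negative sequence satisfies $\sum_t(u_t^*)^2\le4\sum_tu_t^2$.

(G) \emph{Gaussian concentration}, in the dual form \cite{BG} of Talagrand's transport inequality \cite{Tal}. Let $\xi$ be a standard Gaussian vector, $\psi$ bounded and measurable, and $\phi(\xi)$ integrable. If $\psi(x)\le\phi(z)+\frac12\|x-z\|^2$ for all $x,z$, then $\log\E e^{\psi(\xi)}\le\E\phi(\xi)$.

Our use of (G) with a point-dependent Lipschitz constant is a Gaussian version of Marton's transportation method; see \cite[Ch.~8]{BLM}. Step 3 below is the usual covering argument, as in \cite{Li,Du}.

\begin{proof}
In the first two steps, $\theta\in\Ac$ is fixed.

\smallskip
\noindent\textbf{Step 1: A deterministic bound on the loss:}
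Take any two sequences $\yb,\yb'$, and put $u_t=\|\yb_t\|$ and $d_t=\|\yb_t-\yb'_t\|$. Their losses at time $t+1$ differ by at most
\[
Ce^{Cu_t^*}(d_{t+1}+d_t^*).
\]
If $d_t^*\ge1$, this holds because $0\le\ell\le B$. Otherwise it follows from \eqref{eq:coarse} with $r=u_t^*+1$. By Jensen's inequality, $e^{Cu_t^*}\le(e^{Cu})_t^*$. Summing over $t<T$, and applying Cauchy--Schwarz and then (H) to both $e^{Cu}$ and $d$, we get
\begin{equation}\label{eq:det}
|X-X'|\le\Lambda\Big(\sum_{t=0}^Td_t^2\Big)^{1/2},\quad
\Lambda^2\triangleq\frac{C}{T^2}\sum_{t=0}^{T-1}e^{C\|\yb_t\|}.
\end{equation}
Note that $\Lambda$ depends on only one of the two sequences.

\smallskip
\noindent\textbf{Step 2: Concentration on one system:}
Fix $\Sc$. Regard $X$ and $\Lambda$ as functions of the standardized noise $\xi=(\xi_0,\dots,\xi_T)$, where $\xi_i\sim\mathcal{N}(0,\Ib_{n+m})$. By \eqref{eq:sys},
\[
d_t\le\sum_{i=0}^t\kappa_{t-i}\|\xi_i-\xi_i'\|
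\]
for weights $\kappa_j\ge0$ with sum $\kappa\triangleq L_gC_\rho\sigma_\wb/(1-\rho)+\sigma_\vb$. Young's convolution inequality gives $\sum_td_t^2\le\kappa^2\|\xi-\xi'\|^2$. Taking $\xi'=0$, Jensen's inequality gives $\E e^{C\|\yb_t\|}\le\E e^{C\kappa\|\xi_0\|}<\infty$, so $\E\Lambda^2\le C/T$.

For any real $\lambda$ and noise vectors $x,z$, \eqref{eq:det} now yields
\begin{align*}
\lambda X(x)&\le\lambda X(z)+|\lambda|\kappa\Lambda(z)\|x-z\|\\
&\le\lambda X(z)+\tfrac12\lambda^2\kappa^2\Lambda(z)^2+\tfrac12\|x-z\|^2.
\end{align*}
By (G), for some $\Gamma$ depending only on the problem data,
\begin{equation}\label{eq:mgf}
\log\E\big[e^{\lambda(X-\Lc_\Sc)}\mid\Sc\big]\le\frac{\lambda^2\Gamma^2}{4T}.
\end{equation}

\smallskip
\noindent\textbf{Step 3: Bound on the excess risk:}
Take $c=\min\{B^2/\Gamma^2,6^{-\max(n,m)}\}$. We may assume $MT\ge6^{\max(n,m)}$, since otherwise the right side of \eqref{eq:main} exceeds $B$. A Chernoff bound then gives
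\[
\mathbb{P}(\|\wb_i\|>\bar w)\le3^{n/2}e^{-4s^2/3}\le e^{-s^2}=\frac{\delta}{4MT},
\]
and likewise for $\vb_i$. So a trajectory of any system is atypical with probability at most $\delta/(2M)$, and all training trajectories are typical with probability at least $1-\delta/2$.

The variable $\Lc_\Sc(\theta)$ lies in an interval of length $\omega$, so Hoeffding's lemma gives $\log\E e^{\lambda(\Lc_\Sc-\Lc)}\le\lambda^2\omega^2/8$. With \eqref{eq:mgf}, this shows $\log\E e^{\lambda(X-\Lc)}\le\lambda^2\nu$, where $\nu\triangleq\Gamma^2/(4T)+\omega^2/8$. The $X_k$ are independent, so for fixed $\theta$ each of $\pm(\hat\Lc-\Lc)$ exceeds
\[
\zeta\triangleq\sqrt{4\nu\log(4N/\delta)/M}
\]
with probability at most $\delta/(4N)$.

Hence, with probability at least $1-\delta$, the training trajectories are typical, $\Lc\le\hat\Lc+\zeta$ on $\bar\Ac$, and $\hat\Lc(\theta^\star)\le\Lc(\theta^\star)+\zeta$. On this event, choose $\bar\theta\in\bar\Ac$ close to $\hat\theta$. Then
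\begin{align*}
\Lc(\hat\theta)&\le\Lc(\bar\theta)+2L_\ell\varepsilon+B\delta\\
&\le\hat\Lc(\hat\theta)+\zeta+4L_\ell\varepsilon+B\delta\\
&\le\Lc(\theta^\star)+2\zeta+4L_\ell\varepsilon+B\delta,
\end{align*}
where the last line uses $\hat\Lc(\hat\theta)\le\hat\Lc(\theta^\star)$. Since $16\nu=4\Gamma^2/T+2\omega^2$, this proves \eqref{eq:main}. For the risk on the training systems, condition on $\Sc_1,\dots,\Sc_M$ and use \eqref{eq:mgf} alone.

\smallskip
\noindent\textbf{Step 4: Bound on the covering number:}
On a typical trajectory, $\|\yb_j\|\le2\kappa s$ for $j<T$. By \eqref{eq:coarse} and $s\ge1$, its predictions are $e^{Cs}$-Lipschitz in $\theta$. Any subset of a ball of radius $R$ in $\mathbb{R}^{n_\Theta}$ contains an $\eta$-net of size at most $(1+2R/\eta)^{n_\Theta}$, by volume comparison. Taking $\eta=2\varepsilon e^{-Cs}$ gives \eqref{eq:cover}.
\end{proof}

\textit{Remark (Explicit Constants)}: A bound in terms of $K_{\mathrm{SSM}}$, with $c=1$, is also available when $MT\ge6^{\max(n,m)}$. Let \eqref{eq:robust} hold on $\Ac$ with common $K_{\mathrm{SSM}}$ and $\gamma$, for the $\bar w,\bar v$ of Definition~1. Let $X^\circ$ be $X$ computed after projecting the noise at times $i<T$ onto the balls of these radii. Changing one of the $T+1$ samples $\xi_i$ moves $X^\circ$ by at most $\Gamma/T$, where now $\Gamma=B+2L_\ell K_{\mathrm{SSM}}\tilde y/(1-\gamma)^2$. The bounded differences inequality \cite[Sec.~6.1]{BLM} bounds its centered log moment generating function, given $\Sc$, by $\lambda^2(T+1)\Gamma^2/(8T^2)$. Thus $X^\circ-\E[X^\circ\mid\Sc]+\Lc_\Sc$ satisfies \eqref{eq:mgf}, and it is within $B\delta/2$ of $X$ on typical trajectories. Step 3 then gives \eqref{eq:main} with first term $2B\delta$ and with $2B/\sqrt c$ replaced by
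\[
2\Gamma=2B+8K_{\mathrm{SSM}}L_\ell(L_gC_\rho\sigma_\wb+\sigma_\vb)\,s/(1-\gamma)^2.
\]

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{NECESSITY OF THE CORRECTIONS}
\label{sec:example}

Theorem~\ref{th:two} adds the term in $\omega$ and estimates $N$ in place of $\mathcal{E}$. We now show that both changes are needed, already for $n=m=l=1$. Nothing in this section is used in the proofs above.

\subsection{Linear-Gaussian Setting}

A martingale over the noise of one trajectory is centered at $\Lc_\Sc$. The argument in \cite{Du}, on which \cite{Tang} relies, identifies this with $\Lc$. The distinction between the two risks is familiar in multi-task learning \cite{Baxter,Li}, and here it changes the rate.

For $b\in\{-1,0,1\}$, let $\Sc^{b}$ be the system
\[
x_{t+1}=\tfrac b2x_t+w_{t+1},\qquad y_t=x_t+v_t,
\]
with $\sigma_\wb=1$, and write $\Lc_b$ for its risk. These systems satisfy all the assumptions of \cite{Tang}, with $\rho=1/2$. Take $\ell(y,\hat y)=1-\tanh y\tanh\hat y$, so that $B=2$ and $L_\ell=1$. For $b=\pm1$, let $\theta_b$ have $\Ab=-1$, $\WB=1$, $\WC=b$, and $p=\qb=0$.

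\begin{proposition}\label{prop:lower}
There are $\sigma_\vb,\beta>0$ such that the following hold for all $M\ge1$, $T\ge2$, and every learning rule.

(a) Let $\Ac$ be any class containing $\theta_{\pm1}$. For one of two distributions $\mathcal{D}_{\pm1}$, which depend only on $M$, the excess risk is at least $\beta/(2M)$ with probability at least $1/4$.

(b) If $\Ac=\{\theta_{\pm1}\}$, the same holds with $\beta/(4\sqrt M)$.
\end{proposition}

\begin{proof}
The function $h(x)\triangleq\E\tanh(x/2+w_1+v_1)$ is odd, strictly increasing, and $\frac12$-Lipschitz. Given the noise up to time $t$, the mean of $\tanh y_{t+1}$ is $b\,h(x_t)$. Thus $\Lc_0\equiv1$, and for $b=\pm1$ the number $1-\Lc_b(\theta)$ is within $\sigma_\vb/2$ of
\begin{equation}\label{eq:corr}
\frac1T\sum_{t=0}^{T-1}\E\big[h(y_t)\tanh(b\hat y_{t+1})\big].
\end{equation}
By \eqref{eq:ssm}, $\hat y_{t+1}$ has the sign of $\WB\WC y_t$. So \eqref{eq:corr} is non-positive if $b\WB\WC\le0$.

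For $\theta_b$, every integrand is non-negative and $|\hat y_{t+1}|\ge|y_t|^3\log2$. For $t\ge1$, $y_t$ is centered Gaussian with variance at least $1$, so $\mathbb{P}(|y_t|\ge1)\ge0.3$. As $\tanh\log2=0.6$, \eqref{eq:corr} is at least $0.09\,h(1)$. Fix $\sigma_\vb>0$ so small that $\beta\triangleq0.09\,h(1)-\sigma_\vb>0$. Then
\begin{equation}\label{eq:wrong}
\Lc_b(\theta)-\Lc_b(\theta_b)\ge\beta\quad\text{if }b\WB\WC\le0.
\end{equation}

(a) Let $\mathcal{D}_b$ give mass $1/(2M)$ to $\Sc^b$ and the rest to $\Sc^0$. With probability at least $1/2$, only $\Sc^0$ is sampled, and the law of the data then does not depend on $b$. So for some $b$, the rule returns $b\WB\WC\le0$ with probability at least $1/4$. The claim follows from \eqref{eq:wrong} and $\Lc_0\equiv1$.

(b) We use Le Cam's two-point method. Let $\mathcal{D}_b$ give mass $\frac12+\eta$ to $\Sc^b$ and the rest to $\Sc^{-b}$, where $\eta=1/(8\sqrt M)$. The symmetry $y_t\mapsto(-1)^ty_t$ shows that $\Lc_b(\theta_{-b})-\Lc_b(\theta_b)$ is the same for both $b$. By \eqref{eq:wrong}, returning $\theta_{-b}$ under $\mathcal{D}_b$ therefore costs at least $2\eta\beta$. The two laws of the training data have relative entropy at most $4M\eta^2/(\frac14-\eta^2)<\frac12$. By Pinsker's inequality, their total variation distance is below $\frac12$, so under one of them the rule errs with probability at least $1/4$.
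\end{proof}

In case (b), $\mathcal{E}\le2$, and Theorem~\ref{th:one} gives $K_{\mathrm{SSM}}\le e^{Cs}$. For fixed $M$ and $c$, the right side of \eqref{eq:source} thus tends to $24\delta+4\varepsilon$ as $T\to\infty$. For small $\delta$ and $\varepsilon$ this is below $\beta/(4\sqrt M)$, so one of the two distributions violates \eqref{eq:source} for infinitely many $T$. Case (b) also shows that the order $M^{-1/2}$ of the added term is optimal. Case (a) shows that, for the full class $\mathcal{K}$ as well, the excess risk need not vanish as $T\to\infty$.

\subsection{The Covering Estimate}

The last assertion of \cite[Thm.~2]{Tang} is $\log\mathcal{E}\le n_\Theta\log(5\sqrt{n_\Theta}\,\varepsilon')$, whose right side is negative for small $\varepsilon'$. Replacing $\varepsilon'$ by $1/\varepsilon'$ does not repair it. With $\WB=1$ and $p=\qb=0$, we have $\hat y_1=\WC v_0^3\log2$, so distinct values of $\WC$ are at infinite $\mu$-distance. Hence $\mathcal{E}=\infty$ once $\Ac$ contains infinitely many such SSMs with distinct $\WC$. In contrast, $N$ is always finite by \eqref{eq:cover}.

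%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{CONCLUSIONS AND FUTURE WORK}

Measuring inputs by their largest backward average reduces the analysis of a selective SSM filter to one application of the product rule. Robustness, concentration, and the covering estimate all follow from it. The resulting bound separates the error due to noise, which longer trajectories reduce, from the error due to sampling the systems, which they need not reduce.

We have not optimized $c$, and the value given by the proof deteriorates rapidly with the dimensions and with $R$. Sharper constants, unbounded losses such as the squared error, and multi-layer SSMs are left for future work.

\end{document}
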